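# THE AUXILIARY PRINCIPLE ALGORITHM FOR MIXED QUASI-VARIATIONAL-LIKE INEQUALITIES WITH ROTATION-FREE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Ceng, Ansari, and Yao proved that an auxiliary principle algorithm for mixed quasi-variational-like inequalities with skew-symmetric terms converges weakly when the mapping is η-cocoercive and the η-strongly convex auxiliary function has a weak-to-strong continuous derivative. Under their assumptions on η and on the auxiliary function, we determine the continuous η-monotone mappings for which suitable parameters make the algorithm solve every solvable problem on every closed convex subset of the domain. They are the mappings that act as a rotation on no triangle, and for them a self-adaptive rule gives strong convergence. A uniform version of the condition gives weak convergence of the classical forward-backward iteration for monotone Lipschitz mappings in Hilbert spaces. We also determine the prescribed nonincreasing parameters for which the iterates approach the solution set of every rotation-free problem on a compact set.

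## 1. Introduction

Variational inequalities give a common form to equilibrium problems in mechanics, economics, and optimization. One of the simplest ways to solve them is the auxiliary principle: freeze the mapping at the current point and solve a problem regularized by a strongly convex function. Cohen [8] proved convergence for strongly monotone mappings, and Zhu and Marcotte [17] for cocoercive ones. The rotation of the plane through a right angle shows that monotonicity alone is not enough. Our purpose is to find the dividing line.

Let $D$ be a nonempty closed convex subset of a real reflexive Banach space $B$. Let $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, $\varphi:D\times D\to\mathbb R$, and $w^*\in B^*$ be given, and write $Fu=N(Tu,Au)-w^*$. The *mixed quasi-variational-like inequality problem* (MQVLIP) of Ding and Yao [10] asks for $u\in D$ with
$$\langle Fu,\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{1.1}$$
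We denote its solution set by $S$. Extending a method of Ansari and Yao [1], Ceng, Ansari, and Yao [7] took an η-strongly convex function $K$ and parameters $\rho_n>0$, and defined $u_{n+1}\in D$ by
$$\langle\rho_nFu_n+K'(u_{n+1})-K'(u_n),\eta(v,u_{n+1})\rangle+\rho_n\varphi(v,u_{n+1})-\rho_n\varphi(u_{n+1},u_{n+1})\ge0,\quad\forall v\in D.\tag{1.2}$$
Their main result [7, Theorem 3.2] gives weak convergence to a solution. Its principal assumptions are that $F$ is η-cocoercive, that $\varphi$ is skew-symmetric and weakly continuous, and that $F$ and $K'$ are sequentially continuous from the weak to the strong topology. The parameters are nonincreasing, bounded away from zero, and small relative to the cocoercivity constant.

Iteration (1.2) is a forward-backward method. Renaud and Cohen [15] allowed the implicit term to contribute to the cocoercivity inequality. Bùi and Combettes [6] gave a condition in reflexive spaces that unifies this one with several others. For quadratic $K$ and no implicit term or constraint, their condition still forces cocoercivity relative to the solutions. With square summable parameters, Passty [14] obtained convergence of averages for monotone mappings, and Bello Cruz and Iusem [2] obtained convergence of the projection method for paramonotone mappings in finite dimensions. Square summable parameters cannot handle a general skew-symmetric term, even when $F=0$; see [5] and Theorem 3.7. The methods of Tseng [16] and of Malitsky and Tam [12] treat all monotone Lipschitz mappings in Hilbert spaces, but they change the iteration.

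In this paper we keep (1.2) unchanged and introduce *rotation-free* mappings (Definition 2.1). The results improve [7, Theorem 3.2] in the following respects.

(i) With the same assumptions on $\eta$ and $K$, and for a solvable problem, it is enough that $F$ be continuous, η-monotone, and rotation-free. It need not be Lipschitz continuous or paramonotone (Theorem 3.2).

(ii) This condition on $F$ is necessary. If it fails, there is a problem on a triangle in $D$ for which every choice of parameters fails (Theorem 3.6).

(iii) The parameters can be chosen by a rule that uses no constant of the problem and one value of $F$ per iteration. The parameters of [7] are covered too (Corollary 3.5).

(iv) The convergence is strong, the boundedness assumption on the auxiliary problem is removed, and the weak continuity of $\varphi$ is relaxed.

(v) The assumption on $K'$ in [7] makes closed bounded subsets of $D$ compact (Proposition 2.4). We also prove weak convergence in any Hilbert space, with the usual $K$ and $\eta$, for uniformly rotation-free monotone Lipschitz mappings.

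For general $K$, without compactness or a cocoercivity inequality, we prove only that some weak cluster point is a solution. We do not treat the variable or non-strongly convex auxiliary functions allowed in [6].

The main new step is Lemma 3.4, which bounds the work done by $F$ along the path of the iterates. It is motivated by the fact that a contraction semigroup in a Hilbert space acts by affine isometries on its limit sets [9]. Its proof selects an averaging scale by uniform convexity, an idea going back to Birkhoff [3]. Our Lyapunov function is a variant of those in [7, 17], and the recursion in the parameter rule is the cumulative sum of Page [13].

## 2. Preliminaries

For $x,y,z\in D$, put
$$m(x,y)=\langle Fx-Fy,\eta(x,y)\rangle,\qquad c(x,y,z)=\langle Fx-Fz,\eta(x,y)\rangle.$$
Neither quantity depends on $w^*$.

*Definition 2.1.* The mapping $F$ is *η-monotone* if $m\ge0$. An η-monotone $F$ is called

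(i) *η-cocoercive* with constant $\nu>0$, if $m(x,y)\ge\nu\|Fx-Fy\|^2$ for all $x,y\in D$;

(ii) *paramonotone*, if $m(x,y)=0$ implies $Fx=Fy$;

(iii) *rotation-free*, if
$$m(x,y)=m(y,z)=m(z,x)=0\quad\Longrightarrow\quad c(x,y,z)=0.\tag{2.1}$$

The proof of Theorem 3.6 explains the name: three points that violate (2.1) span a triangle on which a continuous $F$ acts as a nonconstant skew affine mapping.

*Definition 2.2.* The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v\in D$. A differentiable $K:D\to\mathbb R$ is *η-strongly convex* with constant $\mu>0$ if
$$V(v,u):=K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\mu2\|v-u\|^2,\quad\forall u,v\in D.$$

We use the following hypotheses.

**(H1)** $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$ for all $u,v,z\in D$, and $\eta$ is affine in its first variable.

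**(H2)** $K$ is η-strongly convex with constant $\mu$, and $K'$ is uniformly continuous on bounded sets.

**(H3)** $F$ is η-monotone and uniformly continuous on bounded sets.

**(H4)** $\varphi$ is skew-symmetric, each $\varphi(\cdot,u)$ is convex and lower semicontinuous, and each function $u\mapsto\varphi(v,u)-\varphi(u,u)$ is upper semicontinuous on line segments.

In [7] the value $+\infty$ is formally allowed for $\varphi$. However, (1.1) needs $\varphi(u,u)$ to be finite on $D$, and skew-symmetry then makes $\varphi$ finite on $D\times D$.

By (H1), $\eta(u,u)=0$ and $\eta(u,v)=-\eta(v,u)$. Hence $\eta$ is affine and Lipschitz continuous, and so weakly continuous, in each variable. Since $D$ is convex, $F$ and $K'$ are bounded on bounded sets. It follows that $K$ and $V$ are bounded and uniformly continuous on bounded sets. Direct calculation gives
$$\langle K'(y)-K'(u),\eta(x,y)\rangle=V(x,u)-V(x,y)-V(y,u),\tag{2.2}$$
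$$\langle K'(x)-K'(y),\eta(x,y)\rangle=V(x,y)+V(y,x)\ge\mu\|x-y\|^2.\tag{2.3}$$

Define
$$\Phi(u)=\{\xi\in B^*:\langle\xi,\eta(v,u)\rangle\le\varphi(v,u)-\varphi(u,u)\ \text{ for all }v\in D\}.$$
Then $z\in S$ if and only if $-Fz\in\Phi(z)$. Skew-symmetry gives $\langle\xi-\xi',\eta(x,y)\rangle\ge0$ for $\xi\in\Phi(x)$ and $\xi'\in\Phi(y)$. With $\inf\varnothing=+\infty$, the symmetric function
$$m_\varphi(x,y)=m(x,y)+\inf\{\langle\xi-\xi',\eta(x,y)\rangle:\xi\in\Phi(x),\ \xi'\in\Phi(y)\}$$
therefore satisfies $m_\varphi\ge m$.

*Definition 2.3.* The pair $(F,\varphi)$ is *uniformly rotation-free* if for every bounded $X\subset D$ and every $\varepsilon>0$ there is $C>0$ such that
$$|c(x,y,z)|\le\varepsilon+C\,[m_\varphi(x,y)+m_\varphi(y,z)+m_\varphi(z,x)],\quad\forall x,y,z\in X.\tag{2.4}$$
The mapping $F$ is *uniformly rotation-free* if this holds with $m$ in place of $m_\varphi$. In that case it holds for every skew-symmetric $\varphi$.

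Since $|c(x,y,z)|\le\delta\|x-y\|\,\|Fx-Fz\|$, these notions are related as follows:
$$\begin{array}{ccc}\eta\text{-cocoercive}&\Longrightarrow&\text{paramonotone}\\ \Downarrow&&\Downarrow\\ \text{uniformly rotation-free}&\Longrightarrow&\text{rotation-free.}\end{array}$$

PROPOSITION 2.4. *Let* (H1) *hold.*

(i) *Suppose that $K$ is η-strongly convex and $K'$ is weak-to-strong sequentially continuous. Then weakly convergent sequences in $D$ converge strongly, and closed bounded subsets of $D$ are compact. In particular,* (H2) *holds, and* (H3) *holds for every continuous η-monotone $F$.*

(ii) *If closed bounded subsets of $D$ are compact, then every continuous rotation-free $F$ is uniformly rotation-free.*

*Proof.* By (2.3), $\mu\|x-y\|\le\delta\|K'(x)-K'(y)\|$. Together with reflexivity, this gives (i).

If (ii) failed, there would be $\varepsilon>0$ and bounded sequences in $D$ with
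$$|c(x_k,y_k,z_k)|>\varepsilon+k\,[m(x_k,y_k)+m(y_k,z_k)+m(z_k,x_k)].$$
The left side is bounded, so any cluster point of $(x_k,y_k,z_k)$ would violate (2.1). □

*Example 2.5.* Let $D=B=H_1\times H_2$ be a product of Hilbert spaces, and let $\eta(v,u)=v-u$. Consider the saddle-point mapping
$$F(x,y)=(F_0x+M^*y,\,-Mx),$$
where $F_0$ is Lipschitz continuous and strongly monotone with constant $\alpha$, and $M\ne0$ is bounded and linear. For points $v_i=(x_i,y_i)$ in a bounded set,
$$m(v_i,v_j)\ge\alpha\|x_i-x_j\|^2,\qquad|c(v_1,v_2,v_3)|\le C(\|x_1-x_2\|+\|x_1-x_3\|).$$
Thus $F$ is uniformly rotation-free. It is not paramonotone, nor cocoercive relative to any point, because a change in $y$ alone gives $m=0$ and can change $F$.

LEMMA 2.6 (Fan-KKM [11]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space. Let $\Gamma(v)$, $v\in D$, be closed sets, one of them compact, such that $\operatorname{co}\{v_1,\dots,v_k\}\subset\bigcup_i\Gamma(v_i)$ for all finite subsets of $D$. Then $\bigcap_{v\in D}\Gamma(v)\ne\varnothing$.*

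The next lemma is standard in the theory of equilibrium problems; compare [4].

LEMMA 2.7. *Let $g:D\times D\to\mathbb R$ satisfy $g(u,u)=0$ and $g(u,v)+g(v,u)\le0$. Suppose that each $g(u,\cdot)$ is convex and lower semicontinuous and each $g(\cdot,v)$ is upper semicontinuous on segments. Then $g(u,\cdot)\ge0$ on $D$ if and only if $g(\cdot,u)\le0$ on $D$. Such a point $u$ exists if $\{u:g(u,v_0)\ge0\}$ is bounded for some $v_0\in D$.*

*Proof.* One implication is immediate. If $g(\cdot,u)\le0$ and $v_t=u+t(v-u)$, then
$$0=g(v_t,v_t)\le tg(v_t,v)+(1-t)g(v_t,u)\le tg(v_t,v).$$
Dividing by $t$ and letting $t\downarrow0$ gives $g(u,v)\ge0$.

For existence, let $\Gamma(v)$ be the weak closure of $\{u\in D:g(u,v)\ge0\}$. Convexity of $g(u,\cdot)$ gives the covering condition of Lemma 2.6, and $\Gamma(v_0)$ is weakly compact. So these sets have a common point. Finally, $\Gamma(v)$ lies in the weakly closed set $\{u\in D:g(v,u)\le0\}$. □

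Under (H1)–(H4), the lemma applies to $f(x,y)=\langle Fx,\eta(y,x)\rangle+\varphi(y,x)-\varphi(x,x)$. Hence
$$S=\{p\in D:f(x,p)\le0\text{ for all }x\in D\},\tag{2.5}$$
and $S\ne\varnothing$ if $D$ is bounded.

It also applies to the left side of (1.2), regarded as a function $g(u_{n+1},v)$. By (2.3), this function satisfies $g(u,v)+g(v,u)\le-\mu\|u-v\|^2$. Since $g(v_0,\cdot)$ has a continuous affine minorant, $\{u:g(u,v_0)\ge0\}$ is bounded. Therefore (1.2) has a solution for every $\rho_n>0$, and the same inequality shows that it is unique.

## 3. Iterative algorithm and its convergence

Assume (H1)–(H4). For a sequence generated by (1.2), put $d_n=\|u_{n+1}-u_n\|$, $V_n=V(u_{n+1},u_n)$, and
$$s_n=\langle Fu_n,\eta(u_n,u_{n+1})\rangle-\frac{V_n}{2\rho_n},\qquad Q_0=0,\qquad Q_{n+1}=\max\{0,Q_n+s_n\}.\tag{3.1}$$
Thus $Q_b=\max_{0\le a\le b}\sum_{n=a}^{b-1}s_n$. Since $V_n\ge\mu d_n^2/2$, Young's inequality gives
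$$s_n\le\langle\zeta,\eta(u_n,u_{n+1})\rangle+\frac{\delta^2}{\mu}\rho_n\|Fu_n-\zeta\|^2,\quad\forall\zeta\in B^*.\tag{3.2}$$

*Algorithm 3.1.* Choose any $u_0\in D$, $\beta>0$, and $\rho_{-1}>0$. Given $u_n$, $Q_n$, and $\rho_{n-1}$, let $\rho_n$ be the first of the numbers $\rho_{n-1},\rho_{n-1}/2,\rho_{n-1}/4,\dots$ for which the solution $u_{n+1}$ of (1.2) and the number $Q_{n+1}$ in (3.1) satisfy $\sqrt{\rho_n}\,Q_{n+1}\le\beta$.

By (3.2) with $\zeta=0$, a trial value $\rho$ is accepted whenever $\sqrt\rho\,(Q_n+\delta^2\rho\|Fu_n\|^2/\mu)\le\beta$. Hence each search ends, and the parameters have the following properties.

**(P1)** $\rho_{n+1}\le\rho_n$ and $\sqrt{\rho_n}\,Q_{n+1}\le\beta$ for all $n$, with some constant $\beta$.

**(P2)** If $\{u_n\}$ and $\{Q_n\}$ are both bounded, then $\inf_n\rho_n>0$.

THEOREM 3.2. *Let* (H1)–(H4) *hold. Let $\{u_n\}$ be generated by Algorithm 3.1 or, more generally, by* (1.2) *with parameters satisfying* (P1) *and* (P2). *Then*

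(I) *$\{u_n\}$ is bounded if and only if $S\ne\varnothing$;*

(II) *if $S\ne\varnothing$, then $\sum_n\|u_{n+1}-u_n\|^2<\infty$.*

*Suppose further that $S\ne\varnothing$ and that $(F,\varphi)$ is uniformly rotation-free. Then*

(III) *some weak cluster point of $\{u_n\}$ solves MQVLIP* (1.1);

(IV) *the whole sequence converges to a solution, strongly in case* (a) *and weakly in cases* (b) *and* (c):

  (a) *$K'$ is weak-to-strong sequentially continuous;*

  (b) *$B$ is a Hilbert space, $\eta(v,u)=v-u$, $K=\frac12\|\cdot\|^2$, and $F$ is Lipschitz continuous on bounded sets;*

  (c) *$K'$ is weak-to-weak sequentially continuous, and on each bounded set $m_\varphi(x,y)\ge\nu\|Fx-Fy\|^2$ for some $\nu>0$.*

*In case* (a), *the assumption on $(F,\varphi)$ holds whenever $F$ is rotation-free. In case* (c), *it holds automatically, and $\inf_n\rho_n>0$.*

We first record some identities and two lemmas. They concern any sequence generated by (1.2) under (H1)–(H4), and they do not use (P1) or (P2). Put
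$$y_n=u_{n+1},\qquad g_n=\frac{K'(u_n)-K'(u_{n+1})}{\rho_n},\qquad\xi_n=g_n-Fu_n,\qquad h_n(x)=\langle Fx+\xi_n,\eta(y_n,x)\rangle.$$
Inequality (1.2) says that $\xi_n\in\Phi(y_n)$. By skew-symmetry, $h_n(x)\ge f(x,y_n)$ for all $x\in D$. In particular, $h_n(z)\ge0$ for $z\in S$. From (2.2) and (H1), respectively,
$$\rho_n\langle g_n,\eta(y_n,x)\rangle=V(x,u_n)-V(x,u_{n+1})-V_n,\tag{3.3}$$
$$\langle g_n,\eta(y_n,x)\rangle=h_n(x)+m(u_n,x)-c(u_n,u_{n+1},x).\tag{3.4}$$
Consequently,
$$V(x,u_{n+1})+V_n+\rho_n[h_n(x)+m(u_n,x)]=V(x,u_n)+\rho_nc(u_n,u_{n+1},x).\tag{3.5}$$
By (3.1), this is the same as
$$V(x,u_{n+1})+\tfrac12V_n+\rho_n[h_n(x)+m(u_n,x)]=V(x,u_n)+\rho_n[s_n+\langle Fx,\eta(u_{n+1},u_n)\rangle].\tag{3.6}$$

An *interval* is a set of indices $I=\{a,\dots,b-1\}$. Its duration, length, and energy are
$$t(I)=\sum_{n\in I}\rho_n,\qquad\ell(I)=\sum_{n\in I}d_n,\qquad e(I)=\sum_{n\in I}\frac{d_n^2}{\rho_n}.$$
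By the Cauchy–Schwarz inequality, $\ell(I)^2\le t(I)e(I)$. We also write
$$\bar y_I=\frac1{t(I)}\sum_{n\in I}\rho_ny_n,\qquad G_I(x)=V(x,u_a)-V(x,u_b).$$

LEMMA 3.3. *Let $\{u_n\}$ be bounded. Let $I_k$ be intervals with first indices $a_k$ such that $\inf_kt(I_k)>0$ and $\ell(I_k)\to0$. Then every weak cluster point of $\{u_{a_k}\}$ belongs to $S$.*

*Proof.* Fix $x\in D$. There is a constant $C_x$ with $|c(u_n,u_{n+1},x)|\le C_xd_n$. Summing (3.5) over $I_k$ and using the convexity of $f(x,\cdot)$, we get
$$f(x,\bar y_{I_k})\le\frac{G_{I_k}(x)}{t(I_k)}+C_x\ell(I_k).$$
The right side tends to zero, since $V(x,\cdot)$ is uniformly continuous on bounded sets. Moreover, $\|\bar y_{I_k}-u_{a_k}\|\le\ell(I_k)$. The assertion follows from the weak lower semicontinuity of $f(x,\cdot)$ and (2.5). □

LEMMA 3.4. *Let $S\ne\varnothing$ and let $(F,\varphi)$ be uniformly rotation-free. Suppose that $\{u_n\}$ is bounded, $d_n\to0$, $\rho_n\to0$, and $\sum_n\rho_n=\infty$. Then for each $\varepsilon>0$ there is $C_\varepsilon$ such that every interval $I$ satisfies*
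$$\sum_{n\in I}\langle Fu_n,\eta(u_n,u_{n+1})\rangle\le C_\varepsilon+\varepsilon\,t(I)+\varepsilon\,e(I).\tag{3.7}$$
*In particular, if $\varepsilon\le\mu/8$, then*
$$\sum_{n\in I}s_n\le C_\varepsilon+\varepsilon\,t(I)-\frac\mu8e(I).\tag{3.8}$$

*Proof.* Fix $z\in S$, and let $X$ be the convex hull of $z$ and the iterates. The letter $C$ denotes constants that depend only on $X$ and the data of the problem.

*Short intervals.* Since $F$ is bounded and uniformly continuous on $X$, there is $C_0>0$ with
$$\delta\|Fx-Fy\|\le\varepsilon+C_0\|x-y\|,\quad\forall x,y\in X.$$
Put $\tau=\varepsilon/(8C_0)$. If $I=\{a,\dots,b-1\}$ has $t(I)\le4\tau$, then
$$\begin{aligned}\sum_{n\in I}c(u_n,u_{n+1},z)&=c(u_a,u_b,z)+\sum_{n\in I}\langle Fu_n-Fu_a,\eta(u_n,u_{n+1})\rangle\\&\le c(u_a,u_b,z)+\varepsilon\ell(I)+C_0\ell(I)^2\\&\le c(u_a,u_b,z)+\frac\varepsilon2t(I)+\varepsilon e(I).\end{aligned}\tag{3.9}$$
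The last step uses $\ell(I)\le(t(I)+e(I))/2$ and $\ell(I)^2\le4\tau e(I)$.

Choose $n_0$ with $\rho_n\le\tau$ for $n\ge n_0$. Divide the indices $n\ge n_0$ into consecutive intervals $J_1,J_2,\dots$, called *blocks*, with $\tau\le t(J_i)\le2\tau$. Set
$$\gamma_i=\frac1{t(J_i)t(J_{i+1})}\sum_{n\in J_i}\sum_{j\in J_{i+1}}\rho_n\rho_j\,|c(y_n,y_j,z)|.$$
Clearly $\gamma_i\le C$. We will show that there is a constant $C'$ such that
$$\sum_{i=i_1}^{i_2-1}\gamma_i\le C'+\frac{\varepsilon\tau}2(i_2-i_1)\quad\text{whenever }i_1\le i_2.\tag{3.10}$$

*Estimates for $m_\varphi$.* Let $r_n=Fy_n-Fu_n$ and $r_I=\max_{n\in I}\|r_n\|$. Then $r_n\to0$ and $g_n+r_n=Fy_n+\xi_n$. As $\xi_n\in\Phi(y_n)$ and $-Fz\in\Phi(z)$,
$$m_\varphi(y_n,z)\le\langle g_n+r_n,\eta(y_n,z)\rangle,\qquad m_\varphi(y_n,y_j)\le\langle g_n+r_n-g_j-r_j,\eta(y_n,y_j)\rangle.$$
By (3.3), $\sum_{n\in I}\rho_n\langle g_n,\eta(y_n,x)\rangle\le G_I(x)$. Also, for $x,x'\in X$,
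$$|G_I(x)|\le C,\qquad|G_I(x)-G_I(x')|=|\langle K'(u_b)-K'(u_a),\eta(x,x')\rangle|\le C\|x-x'\|.\tag{3.11}$$
It follows that
$$\sum_{n\in I}\rho_nm_\varphi(y_n,z)\le C+Ct(I)r_I.\tag{3.12}$$
Since $\eta$ is antisymmetric and affine in each variable, we also obtain
$$\frac1{t(I)}\sum_{n,j\in I}\rho_n\rho_jm_\varphi(y_n,y_j)\le2\sum_{n\in I}\rho_n\langle g_n+r_n,\eta(y_n,\bar y_I)\rangle\le2G_I(\bar y_I)+Ct(I)r_I.\tag{3.13}$$

*Selection of a scale.* Let $q\ge2$ be an integer, to be fixed below, and put $L=q^2+1$. Let $W$ be a union of $q^L$ consecutive blocks with $t(W)r_W\le1$. For fixed $q$, every sufficiently late union of $q^L$ consecutive blocks has this property.

For $1\le l\le L$, divide $W$ into consecutive intervals of $q^l$ blocks each, and call this partition $\mathcal I_l$. For $I\in\mathcal I_l$ with $l<L$, let $I^+$ be the member of $\mathcal I_{l+1}$ containing $I$. Put
$$P_l=\sum_{I\in\mathcal I_l}\frac{t(I)}{t(W)}K(\bar y_I).$$
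The point $\bar y_{I^+}$ is the mean of the points $\bar y_I$ with $I\subset I^+$, weighted by $t(I)$. The linear terms in $V$ therefore cancel, and
$$P_l-P_{l+1}=\sum_{I\in\mathcal I_l}\frac{t(I)}{t(W)}V(\bar y_I,\bar y_{I^+})\ge\frac\mu2\sum_{I\in\mathcal I_l}\frac{t(I)}{t(W)}\|\bar y_I-\bar y_{I^+}\|^2.$$
Since $P_1-P_L\le C$, some $l\in\{1,\dots,q^2\}$ satisfies $P_l-P_{l+1}\le C/q^2$. Fix this $l$, and let $k=q^{L-l}$ be the number of members of $\mathcal I_l$. Each of them has $t(I)/t(W)\ge1/(2k)$. The Cauchy–Schwarz inequality now gives
$$\sum_{I\in\mathcal I_l}\|\bar y_I-\bar y_{I^+}\|\le Ck/q.$$
The functions $G_I$ with $I\subset I^+$ add up to $G_{I^+}$, and $\mathcal I_{l+1}$ has $k/q$ members. Hence (3.11) yields
$$\sum_{I\in\mathcal I_l}G_I(\bar y_I)\le\sum_{I'\in\mathcal I_{l+1}}G_{I'}(\bar y_{I'})+Ck/q\le Ck/q.$$
Sum (3.13) over $\mathcal I_l$. Using $t(W)r_W\le1\le k/q$, $m_\varphi\ge0$, and $t(I)\le2\tau q^l$, we find
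$$\sum_{I\in\mathcal I_l}\ \sum_{n,j\in I}\rho_n\rho_jm_\varphi(y_n,y_j)\le C\tau q^{L-1}.\tag{3.14}$$

*Proof of* (3.10). Let $C_1$ be the constant in (2.4) for the set $X$ and the tolerance $\varepsilon\tau/4$. If $J_i$ and $J_{i+1}$ lie in the same member of $\mathcal I_l$, then
$$\gamma_i\le\frac{\varepsilon\tau}4+\frac{C_1}{\tau^2}\sum_{n\in J_i}\sum_{j\in J_{i+1}}\rho_n\rho_jm_\varphi(y_n,y_j)+\frac{C_1}\tau\sum_{n\in J_i\cup J_{i+1}}\rho_nm_\varphi(y_n,z).$$
There are $k\le q^{L-1}$ other blocks $J_i\subset W$, and for them we use $\gamma_i\le C$. By (3.14), and by (3.12) for $W$,
$$\frac1{q^L}\sum_{J_i\subset W}\gamma_i\le\frac{\varepsilon\tau}4+\frac Cq\Big(1+\frac{C_1}\tau\Big).$$
The numbers $C$, $C_1$, and $\tau$ do not depend on $q$ or $W$. Fix $q$ so large that the right side is at most $\varepsilon\tau/2$. Then every sufficiently late run of $q^L$ consecutive terms $\gamma_i$ has mean at most $\varepsilon\tau/2$. Any range of indices $i$ consists of such runs and a bounded number of further terms. This proves (3.10).

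*Long intervals.* The indices below $n_0$ affect only $C_\varepsilon$, so let $I=\{a,\dots,b-1\}$ with $a\ge n_0$. The left side of (3.7) differs from $\sum_{n\in I}c(u_n,u_{n+1},z)$ by the bounded quantity $\langle Fz,\eta(u_a,u_b)\rangle$. If $I$ contains no whole block, then $t(I)\le4\tau$ and (3.9) suffices.

Otherwise, let $J_{i_1},\dots,J_{i_2}$ be the blocks contained in $I$. Choose $n_i\in J_i$ independently, giving the index $n$ probability $\rho_n/t(J_i)$. The expectation of $|c(y_{n_i},y_{n_{i+1}},z)|$ is $\gamma_i$. By (3.10), some choice satisfies
$$\sum_{i=i_1}^{i_2-1}|c(y_{n_i},y_{n_{i+1}},z)|\le C'+\frac\varepsilon2t(I).$$
Cut $I$ immediately after each $n_i$. Every piece lies in two consecutive blocks, so (3.9) applies to it. For the inner pieces, the first terms on the right of (3.9) are those just estimated. For the two end pieces, they are at most $C$. Adding these inequalities proves (3.7).

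Finally, (3.8) follows because $V_n/(2\rho_n)\ge\mu d_n^2/(4\rho_n)$. □

*Proof of Theorem 3.2.* Put $\rho_*=\lim_n\rho_n$.

*Boundedness and summability.* For $x\in D$, define
$$R_n(x)=Q_n+\langle Fx,\eta(u_n,x)\rangle,\qquad\Lambda_n(x)=V(x,u_n)-\rho_nR_n(x).$$
Since $s_n\le Q_{n+1}-Q_n$, identity (3.6) gives
$$\Lambda_{n+1}(x)+\tfrac12V_n+\rho_n[h_n(x)+m(u_n,x)]\le\Lambda_n(x)+(\rho_n-\rho_{n+1})R_{n+1}(x).\tag{3.15}$$
By (P1),
$$0\le\rho_nQ_n\le\beta\sqrt{\rho_n},\qquad0\le(\rho_n-\rho_{n+1})Q_{n+1}\le2\beta(\sqrt{\rho_n}-\sqrt{\rho_{n+1}}).\tag{3.16}$$
Summing (3.15), we obtain
$$V(x,u_n)+\sum_{j<n}\Big(\tfrac12V_j+\rho_j[h_j(x)+m(u_j,x)]\Big)\le\Lambda_0(x)+3\beta\sqrt{\rho_0}+\rho_0\delta\|Fx\|\max_{j\le n}\|u_j-x\|.\tag{3.17}$$

Let $x=z\in S$. All terms on the left are then nonnegative, and $V(z,u_n)\ge\frac\mu2\|u_n-z\|^2$. Applying (3.17) at the indices $n$ where $\|u_n-z\|=\max_{j\le n}\|u_j-z\|$, we see that $\{u_n\}$ is bounded. Hence
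$$\sum_nV_n<\infty,\qquad\sum_n\rho_n[h_n(z)+m(u_n,z)]<\infty.\tag{3.18}$$
This proves (II). By (3.16), the last term of (3.15) is bounded above by a summable sequence, and $\Lambda_n(z)$ is bounded below. Therefore
$$\lim_n\Lambda_n(z)\text{ exists for every }z\in S.\tag{3.19}$$

Conversely, suppose that $\{u_n\}$ is bounded. Then $\sum_n\rho_n=\infty$. Indeed, otherwise (3.2) with $\zeta=0$ would make $\{Q_n\}$ bounded, contrary to (P2). For $I_n=\{0,\dots,n-1\}$, inequality (3.17) and convexity show that $t(I_n)f(x,\bar y_{I_n})$ is bounded above for each $x\in D$. By (2.5), every weak cluster point of $\{\bar y_{I_n}\}$ belongs to $S$. This proves (I).

*Existence of a cluster point in $S$.* From now on, $S\ne\varnothing$ and $(F,\varphi)$ is uniformly rotation-free. If $\rho_*>0$, Lemma 3.3 for the intervals $\{n\}$ shows that every weak cluster point of $\{u_n\}$ belongs to $S$.

Let $\rho_*=0$. Then Lemma 3.4 applies, and $\{Q_n\}$ is unbounded by (P2). Fix $\varepsilon\in(0,\mu/8]$ and an index $n_1$ with $\rho_{n_1}\le1$. The sums $\sum_{n\in I}s_n$ over intervals starting after $n_1$ are unbounded above, so one of them is at least $C_\varepsilon+\varepsilon$. For that interval, (3.8) gives
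$$t(I)\ge1,\qquad e(I)\le\frac{8\varepsilon}\mu t(I).$$
Divide $I$ into intervals of duration between $1$ and $3$. One of them, say $I'$, satisfies $e(I')\le(8\varepsilon/\mu)t(I')$, and so $\ell(I')\le3\sqrt{8\varepsilon/\mu}$. Letting $\varepsilon\to0$ and $n_1\to\infty$, we obtain intervals $I_k$ with first indices $a_k$ such that
$$a_k\to\infty,\qquad t(I_k)\ge1,\qquad\ell(I_k)\to0.\tag{3.20}$$
Lemma 3.3 now gives (III).

*Uniqueness of the cluster point in $S$.* In each of the cases (a)–(c), $K'$ is weak-to-weak sequentially continuous. Let $p,p'\in S$ be weak cluster points of $\{u_n\}$. By (3.19), the sequence
$$\Lambda_n(p)-\Lambda_n(p')=K(p)-K(p')-\langle K'(u_n),\eta(p,p')\rangle-\rho_n[\langle Fp,\eta(u_n,p)\rangle-\langle Fp',\eta(u_n,p')\rangle]$$
converges. Equating its limits along subsequences converging weakly to $p$ and to $p'$, we get
$$\langle K'(p)-K'(p'),\eta(p,p')\rangle+\rho_*m(p,p')=0.$$
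Thus $p=p'$ by (2.3). Consequently $\{u_n\}$ converges weakly to a solution as soon as all its weak cluster points lie in $S$. This is so when $\rho_*>0$.

*Case* (a). By Proposition 2.4, weak and strong convergence of sequences in $D$ coincide, and a rotation-free $F$ is uniformly rotation-free. Only the case $\rho_*=0$ remains. By (III), a subsequence converges strongly to some $p\in S$, and $V(p,u_n)\to0$ along it. By (3.16), $\rho_nR_n(p)\to0$. So (3.19) shows that the whole sequence $V(p,u_n)$ converges. Its limit is zero, and hence $u_n\to p$.

*Case* (b). Again let $\rho_*=0$. Here $g_n=(u_n-u_{n+1})/\rho_n$, and we adapt the monotonicity of residuals used in [5]. The monotonicity of $\Phi$ gives $\langle\xi_n-\xi_{n-1},g_n\rangle\le0$, that is,
$$\|g_n\|^2\le\langle g_{n-1}+Fu_n-Fu_{n-1},g_n\rangle.$$
The monotonicity of $F$ gives $\langle g_{n-1},Fu_n-Fu_{n-1}\rangle\le0$. If $L_F$ is a Lipschitz constant of $F$ on the set of iterates, then
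$$\|g_n\|^2\le\|g_{n-1}+Fu_n-Fu_{n-1}\|^2\le\|g_{n-1}\|^2+L_F^2d_{n-1}^2.$$
By (II), $\|g_n\|$ converges. Since $\ell(I_k)=\sum_{n\in I_k}\rho_n\|g_n\|$, (3.20) forces the limit to be zero. Now (3.4) yields
$$f(x,u_{n+1})\le\langle g_n,u_{n+1}-x\rangle+c(u_n,u_{n+1},x)\longrightarrow0,\quad\forall x\in D.$$
By (2.5), every weak cluster point belongs to $S$.

*Case* (c). The bound $|c(x,y,z)|\le\delta\|x-y\|\,\|Fx-Fz\|$ shows that (2.4) holds automatically. For $z\in S$ and $n\ge1$,
$$\nu\|Fu_n-Fz\|^2\le m_\varphi(u_n,z)\le m(u_n,z)+h_{n-1}(z).$$
As $\rho_n\le\rho_{n-1}$, (3.18) gives $\sum_n\rho_n\|Fu_n-Fz\|^2<\infty$. Sum (3.2) with $\zeta=Fz$ over an arbitrary interval. The first terms on the right telescope, so $\{Q_n\}$ is bounded. By (P2), $\rho_*>0$, and weak convergence follows. □

The next corollary covers the parameters used in [7].

COROLLARY 3.5. *Let* (H1)–(H4) *hold, let $S\ne\varnothing$, and let $F$ be η-cocoercive with constant $\nu$. If $\{\rho_n\}$ is nonincreasing, $\inf_n\rho_n>0$, and $\rho_0<2\mu\nu/\delta^2$, then* (P1) *and* (P2) *hold. In particular, the iterates* (1.2) *converge strongly to a solution if $K'$ is weak-to-strong sequentially continuous.*

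*Proof.* For $z\in S$, identity (3.5) and Young's inequality give
$$V(z,u_{n+1})+\rho_n\Big(\nu-\frac{\rho_0\delta^2}{2\mu}\Big)\|Fu_n-Fz\|^2\le V(z,u_n).$$
Thus $\{u_n\}$ is bounded and $\sum_n\rho_n\|Fu_n-Fz\|^2<\infty$. As in case (c), $\{Q_n\}$ is bounded, which gives (P1). Property (P2) holds by assumption. □

By Proposition 2.4, this contains [7, Theorem 3.2] in the form proved there. That proof starts from a solution of (1.1), and its estimates (3.25)–(3.26) use $\sup_n\rho_n<2\mu\nu/\delta^2$; the upper bound displayed in its statement is misprinted.

We now show that the class of rotation-free mappings cannot be enlarged. A *triangle* is the convex hull of three affinely independent points.

THEOREM 3.6. *Let* (H1) *hold. Let $K$ be η-strongly convex with $K'$ weak-to-strong sequentially continuous, and let $u\mapsto N(Tu,Au)$ be continuous and η-monotone. The following statements are equivalent.*

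(i) *The mapping $u\mapsto N(Tu,Au)$ is rotation-free on $D$.*

(ii) *Let $D_0\subset D$ be closed and convex, let $w^*\in B^*$, and let $\varphi$ satisfy* (H4) *on $D_0$. If problem* (1.1) *on $D_0$ has a solution, then Algorithm 3.1 on $D_0$ converges strongly to a solution from every starting point.*

(iii) *For every triangle $D_0\subset D$, every $w^*\in B^*$, and every $u_0\in D_0$, with $\varphi=0$, there are positive parameters for which the iterates* (1.2) *on $D_0$ have a cluster point solving* (1.1) *on $D_0$.*

*Proof.* Theorem 3.2 and Proposition 2.4 give (i)⇒(ii). A problem on a triangle is solvable by Lemma 2.7, so (ii)⇒(iii).

Suppose that (i) fails, and let $x_1,x_2,x_3$ violate (2.1). For $i=1,2$, put $\eta_i=\eta(x_i,x_3)$ and $\zeta_i=Fx_i-Fx_3$. The three equations $m(x_i,x_j)=0$ give
$$\langle\zeta_1,\eta_1\rangle=\langle\zeta_2,\eta_2\rangle=0,\qquad\langle\zeta_1,\eta_2\rangle=-\langle\zeta_2,\eta_1\rangle=\omega,$$
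where $\omega=-c(x_1,x_2,x_3)\ne0$. In particular, $\eta_1$ and $\eta_2$ are linearly independent. A convex combination $u=\sum_i\lambda_ix_i$ satisfies $\eta(u,x_3)=\lambda_1\eta_1+\lambda_2\eta_2$. Hence $D_0=\operatorname{co}\{x_1,x_2,x_3\}$ is a triangle.

Define $\hat Fu=\sum_i\lambda_iFx_i$ on $D_0$. With determinants taken in the basis $x_1-x_3,\ x_2-x_3$, we have
$$\langle\hat Fu-\hat Fu',\eta(v,v')\rangle=\omega\det(u-u',v-v'),\quad\forall u,u',v,v'\in D_0.\tag{3.21}$$
Let $u$ lie in the relative interior of $D_0$. By (3.21),
$$\langle Fu-\hat Fu,\eta(u,x_i)\rangle=m(u,x_i)\ge0,\quad i=1,2,3.$$
The sum of these three numbers with the positive weights $\lambda_i$ is zero, so each of them vanishes. Thus $Fu-\hat Fu$ annihilates $\eta_1$ and $\eta_2$. By continuity, this holds on all of $D_0$. Therefore (3.21) remains true with $F$ in place of $\hat F$.

Let $p$ be the centroid of $D_0$. Take $\varphi=0$ and $w^*=N(Tp,Ap)$, so that $Fp=0$. Then
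$$\langle Fu,\eta(v,u)\rangle=\omega\det(u-p,v-p),\quad\forall u,v\in D_0.$$
Since $p$ is a relative interior point, it is the only solution of (1.1) on $D_0$.

Start at any $u_0\in D_0\setminus\{p\}$, with arbitrary positive parameters. Suppose that $u_{n+1}$ lies in the relative interior of $D_0$. The affine function $v\mapsto\langle\xi_n,\eta(v,u_{n+1})\rangle$ is nonpositive on $D_0$ and vanishes at $u_{n+1}$, so it vanishes identically. Hence
$$\langle g_n,\eta(p,u_n)\rangle=\langle Fu_n,\eta(p,u_n)\rangle=0,$$
and (2.2) gives
$$V(p,u_{n+1})=V(p,u_n)+V(u_n,u_{n+1})\ge V(p,u_n).$$
If instead $u_{n+1}$ lies on the relative boundary, then $V(p,u_{n+1})\ge\mu r^2/2$, where $r>0$ is the distance from $p$ to that boundary. By induction,
$$V(p,u_n)\ge\min\{V(p,u_0),\mu r^2/2\}>0\quad\text{for all }n.$$
So $p$ is not a cluster point, and (iii) fails. □

On a compact set the parameters can be fixed in advance, provided that one asks only for convergence to the solution set. The series in the next theorem is the one found by Brézis and Lions [5] for the proximal point method.

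THEOREM 3.7. *For a nonincreasing sequence $\{\rho_n\}$ of positive numbers, the following statements are equivalent.*

(i) *$\rho_n\to0$ and $\sum_n\rho_n^2=\infty$.*

(ii) *Whenever* (H1)–(H4) *hold, $D$ is compact, and $F$ is rotation-free, every sequence generated by* (1.2) *satisfies $\operatorname{dist}(u_n,S)\to0$.*

*Proof.* (i)⇒(ii). Here $S\ne\varnothing$, and $F$ is uniformly rotation-free by Proposition 2.4. For each $x\in D$, the function $f(x,\cdot)$ is bounded below, so (3.5) gives $V_n\le V(x,u_n)+C_x\rho_n$. Thus $V_n\to0$ along any subsequence of iterates converging to $x$. By compactness, $d_n\to0$, and Lemma 3.4 applies.

Put $U(u)=\inf_{p\in S}V(p,u)$. This function is uniformly continuous on $D$, vanishes on $S$, and satisfies $U(u)\ge\frac\mu2\operatorname{dist}(u,S)^2$. Discarding finitely many indices, we may assume that $\rho_n\le1$. Fix $\alpha>0$, and call an interval $I$ *remote* if $U(u_n)\ge\alpha$ for all $n\in I$.

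By Lemma 3.3 and compactness, there is $\sigma>0$ such that every remote interval with $t(I)\ge1$ has $\ell(I)\ge\sigma$. Dividing into pieces of duration between $1$ and $3$, we see that every remote interval satisfies $e(I)\ge\sigma^2(t(I)-1)/9$. So (3.8), with $\varepsilon$ small, gives constants $C_2$ and $\theta>0$ such that
$$\sum_{n\in I}(s_n+\theta\rho_n)\le C_2\quad\text{for every remote }I.$$
Consequently there is $C_3>0$ such that, for all $p\in S$, the sum of the terms
$$s_n+\theta\rho_n+\langle Fp,\eta(u_{n+1},u_n)\rangle$$
over any remote interval is at most $C_3$.

Let $I=\{a,\dots,b-1\}$ be remote. Its initial segments are remote too. Since $\{\rho_n\}$ is nonincreasing, summation by parts shows that the sum over $I$ of the same terms, weighted by $\rho_n$, is at most $C_3\rho_a$. Summing (3.6) with $x=p$ and taking the infimum over $p\in S$, we get
$$U(u_b)\le U(u_a)+C_3\rho_a-\theta\sum_{n\in I}\rho_n^2.\tag{3.22}$$
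Since $\sum_n\rho_n^2=\infty$, it follows that $U(u_n)<\alpha$ for infinitely many $n$.

For large $b$, let $a-1$ be the last such index before $b$. Then $a\to\infty$ as $b\to\infty$, and $U(u_a)\le\alpha+o(1)$ because $d_{a-1}\to0$. The interval $\{a,\dots,b-1\}$ is remote or empty, so (3.22) gives $\limsup_bU(u_b)\le\alpha$. As $\alpha$ is arbitrary, (ii) follows.

(ii)⇒(i). Take $K=\frac12\|\cdot\|^2$ and $\eta(v,u)=v-u$ in a Euclidean space. If $\rho_*=\lim_n\rho_n>0$, let $D=[-1,1]$, $Fu=2u/\rho_*$, $\varphi=0$, and $u_0=1$. Then $S=\{0\}$ and $u_n=(-1)^n$.

If $\sum_n\rho_n^2<\infty$, let $D$ be the closed unit disc of $\mathbb R^2$, $F=0$, and $\varphi(v,u)=\langle Ju,v\rangle$, where $J$ is the rotation through a right angle. Then $S=\{0\}$ and $u_{n+1}=(\mathrm{Id}+\rho_nJ)^{-1}u_n$. For $u_0\ne0$, the numbers
$$\|u_n\|^2=\|u_0\|^2\prod_{j<n}(1+\rho_j^2)^{-1}$$
have a positive limit. In both cases (ii) fails. □
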